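# Ergodicity and Critical Width of Sampled Policy Gradient for Entropy Regularized MDPs in the Mean-Field Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

We study noisy policy gradient for entropy regularized Markov decision processes (MDPs), with a softmax policy given by a mean-field network of width $N$. The step size is $\eta$, and the gradient is estimated from $B$ samples by leave-one-out REINFORCE. We assume bounded smooth features and a smooth strongly log-concave prior. When the policy entropy is present, we also assume an arbitrarily small Gaussian error in the observed returns.

For every positive strength of the parameter regularization, the algorithm has a unique invariant law, even at $N=\infty$, and its relaxation time is at most $\exp(C\min\{N,B/\eta\})$. For fixed $B$ and $\eta$, finite and infinite width differ by $O(1/N)$ uniformly in time. If the objective has finitely many critical points, the invariant law concentrates on its global maximizers when $\eta\to0$ and $1\ll N\ll B/\eta$.

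A two-armed bandit shows that the scale $B/\eta$ is sharp for both relaxation and optimality. In this example, networks wider than a constant multiple of $B/\eta$ settle on the wrong arm.

## 1. Introduction

### 1.1. Overview

Neural policies are trained on sampled trajectories, whereas most of their mean-field theory concerns exact gradients. Leahy et al. (2022) consider a softmax policy $\pi_\nu$ indexed by the law $\nu$ of the neurons, and the objective

$$J(\nu)=V_\tau^{\pi_\nu}(\rho)-\frac{\sigma^2}{2}\,\mathrm{KL}(\nu\,|\,e^{-U}).\tag{1}$$

They prove that its Wasserstein gradient flow converges exponentially fast when $\sigma$ is large. Some restriction is needed, because $J$ is not concave and the flow can have several attractors.

Their formula for the gradient is a covariance under the current policy. We ask what happens in the long run when it is replaced by a *sample* covariance. Do the competing attractors survive, and does it still help to widen the network?

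Sampling removes the non-uniqueness for every $\sigma>0$, under the assumptions listed in the abstract. It also introduces a critical width $B/\eta$, the number of samples used per unit of time. Well below this width, the equilibrium of the algorithm maximizes $J$, provided that $J$ has finitely many critical points, $N$ is large and $\eta$ is small. Above it, the relaxation time is bounded independently of $N$, but the equilibrium can be almost the worst possible policy.

### 1.2. Literature Review

Exponential convergence of entropy regularized softmax policy gradient was proved in the tabular case by Mei et al. (2020), and beyond it by Chen et al. (2026). In the mean-field regime, Agazzi & Lu (2021) prove optimality conditionally on convergence, and Yamamoto et al. (2024) prove convergence of an actor-critic method up to regularization and approximation errors. These works do not determine the invariant law of a sampled algorithm.

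Uniform-in-time propagation of chaos is known under convexity (Chen et al., 2022), also with stochastic gradients (Suzuki et al., 2023). Sharp rates are known under weak interaction or stability assumptions (Delarue & Tse, 2021; Lacker & Le Flem, 2023). Phase transitions obstruct such estimates (Delgadino et al., 2023). The results we know of in their presence are local or model-specific (Monmarché & Reygner, 2024; Wang, 2025). Our Theorems 2.2 and 2.3 make no convexity, smallness or stability assumption on the interaction.

The closest works add a common noise to a McKean–Vlasov equation in order to restore ergodicity. Delarue et al. (2024), extending Maillet (2023), require strong attraction to the mean and small idiosyncratic noise. Gess et al. (2026) use a divergence-free transport noise on the torus. Germain & Monmarché (2025) design a common noise for nonconvex optimization and leave its ergodicity open. In our setting the common noise is the sampling error that the algorithm already has.

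In fixed dimension, stochastic gradient descent need not favor global optima (Azizian et al., 2024). Its Langevin version does so when the errors are small compared with a spectral gap (Raginsky et al., 2017). Here that gap can be exponentially small in $N$, whereas Theorem 2.4 only asks that $\eta$ and $N\eta/B$ be small.

Several ideas in the proofs are borrowed. Treating a learning rule as random maps chosen with state-dependent probabilities goes back to Doeblin & Fortet (1937) and Norman (1968). We combine the asymptotic coupling idea of Hairer et al. (2011) with reflection couplings and concave distances (Eberle, 2016; Eberle & Majka, 2019). We also use the sequential coupling of Marton (1996) and a flux argument in the style of Freidlin & Wentzell (2012).

### 1.3. Heuristic Derivation of the Critical Width

The weights in a sample covariance sum to zero, so the normalizing constant of the softmax cancels from the update. Once the data are given, the neurons do not interact at all. They influence each other only through the *law* of the data. Two networks that happen to receive the same data therefore approach each other, however nonconcave $J$ may be.

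A network can leave an attractor in two ways. Its $N$ injected noises can act together, which has probability about $e^{-cN}$. Alternatively, the $B/\eta$ samples drawn in a unit of time can be atypical, which has probability about $e^{-cB/\eta}$. The first mechanism is reversible with respect to a Gibbs measure and ranks attractors by $J$. The second need not respect this ranking, and it takes over when $N$ is of order $B/\eta$.

### 1.4. Outline of the Paper

The main contributions are:

1. Theorem 2.2, ergodicity at every $\sigma>0$ and every width;
2. Theorem 2.3, uniform-in-time propagation of chaos at rate $1/N$;
3. Theorem 2.4, global optimality below the critical width when the critical points are finite in number;
4. Theorem 2.5, an example showing that the critical width is sharp.

Section 2 states these results and Section 3 discusses their limits. The proofs are in Appendix A.

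### 1.5. Notation and Definitions

We write $W_p$ for the Wasserstein distance on $\mathcal P_p(\mathbb R^d)$, and $\nu(\chi)=\int\chi\,d\nu$. For $N<\infty$ and $x=(\theta^1,\dots,\theta^N)\in\mathsf X_N:=(\mathbb R^d)^N$, let

$$\nu^x=\frac1N\sum_i\delta_{\theta^i},\qquad \mathsf d(x,x')=\frac1N\sum_i|\theta^i-\theta'^i|,\qquad \|x\|^2=\frac1N\sum_i|\theta^i|^2 .$$

For $N=\infty$, let $\mathsf X_\infty=\mathcal P_1(\mathbb R^d)$, $\nu^x=x$ and $\mathsf d=W_1$. The $1$-Wasserstein distance on $\mathcal P_1(\mathsf X_N)$ is denoted by $\mathcal W$. Constants $c,C>0$ may change between lines. They never depend on $N$, $B$, $\eta$ or the iteration.

## 2. Formulation and Main Results

### 2.1. Entropy Regularized MDPs and the Gradient Flow

Let $S$ and $A$ be Polish spaces, $P$ a transition kernel, $r$ a bounded measurable reward, $\gamma\in[0,1)$, $\tau\ge0$ and $\rho\in\mathcal P(S)$. We normalize the reference measure $\mu$ on $A$ to have mass one, which only shifts $r$ by a constant. Put

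$$h_\nu(s,a)=\int f(\theta,s,a)\,\nu(d\theta),\qquad \pi_\nu(da|s)\propto e^{h_\nu(s,a)}\mu(da).$$

Identifying $\pi_\nu$ with its density, the value is

$$V(\nu)=V^{\pi_\nu}_\tau(\rho)=\mathbb E^{\pi_\nu}_\rho\sum_{t\ge0}\gamma^t\big(r(s_t,a_t)-\tau\ln\pi_\nu(a_t|s_t)\big).$$

We use the following facts from Leahy et al. (2022, Lemma 2.3, Theorem 2.4, Corollary 2.7 and Theorem 2.9), under Assumption 2.1 below. With $Q_\tau^\pi$ the soft action-value function and $d^\pi_\rho$ the normalized occupancy measure,

$$b(\nu,\theta):=\nabla\frac{\delta V}{\delta\nu}(\nu,\theta)=\frac1{1-\gamma}\,\mathbb E_{d_\rho^{\pi_\nu}}\operatorname{cov}_{\pi_\nu}\big(Q^{\pi_\nu}_\tau-\tau\ln\pi_\nu,\ \nabla f(\theta)\big).\tag{2}$$

Both $\delta V/\delta\nu$ and $b$ are bounded and continuous, and $b$ is Lipschitz in $(\nu,\theta)$ for $W_1$. Every maximizer of $J$ is a *critical point*, meaning a fixed point of

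$$\Gamma(\nu)\propto\exp\Big(\frac2{\sigma^2}\frac{\delta V}{\delta\nu}(\nu,\cdot)-U\Big).$$

The gradient flow $\nu_t$ is the law of the solution of

$$d\theta_t=\Big(b(\nu_t,\theta_t)-\frac{\sigma^2}2\nabla U(\theta_t)\Big)dt+\sigma\,dW_t .\tag{3}$$

Once $J(\nu_s)$ is finite, it satisfies

$$J(\nu_t)-J(\nu_s)=\frac{\sigma^4}4\int_s^tI(\nu_u|\Gamma(\nu_u))\,du,\tag{4}$$

where $I$ is the relative Fisher information.

### 2.2. The Sampled Algorithm

Fix $\varsigma\ge0$. A *record* $\omega$ is generated from $\pi_\nu$ as follows.

1. Draw independent $H_0,H_1,H_2$ with $\mathbb P(H_j=t)=(1-\gamma)\gamma^t$ for $t\ge0$.
2. Run $\pi_\nu$ from $\rho$ for $H_0$ steps, reaching a state $s\sim d^{\pi_\nu}_\rho$.
3. From $s$, run two conditionally independent rollouts $(s^j_t,a^j_t)_{t\le H_j}$, $j=1,2$.
4. With independent standard Gaussians $\xi_1,\xi_2$, observe the returns
$$Z_j=\sum_{t\le H_j}\big(r(s^j_t,a^j_t)-\tau\ln\pi_\nu(a^j_t|s^j_t)\big)+\varsigma\xi_j .$$

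The record consists of the horizons, states, actions and returns. Its law is denoted by $p_\nu$. The sample covariance is

$$G(\omega,\theta)=\frac{Z_1-Z_2}{2(1-\gamma)}\big(\nabla f(\theta,s,a_0^1)-\nabla f(\theta,s,a_0^2)\big).$$

Since $\mathbb E[Z_j|s,a^j_0]=(Q_\tau^{\pi_\nu}-\tau\ln\pi_\nu)(s,a^j_0)$, its mean is (2). This is REINFORCE with the leave-one-out baseline (Kool et al., 2019).

For a batch $\boldsymbol\omega=(\omega_1,\dots,\omega_B)$, put

$$\Phi_{\boldsymbol\omega}(\theta)=\theta+\frac\eta B\sum_{l=1}^BG(\omega_l,\theta)-\eta\frac{\sigma^2}2\nabla U(\theta).$$

In state $x_k$, the algorithm draws $\boldsymbol\omega_k\sim p_{\nu^{x_k}}^{\otimes B}$ and sets

$$\theta^i_{k+1}=\Phi_{\boldsymbol\omega_k}(\theta^i_k)+\sigma\sqrt\eta\,\zeta^i_{k+1},\tag{5}$$

with independent standard Gaussian vectors $\zeta^i_k$. For $N=\infty$, the state $x_{k+1}$ is the law of $\Phi_{\boldsymbol\omega_k}(\theta)+\sigma\sqrt\eta\,\zeta$, where $\theta\sim x_k$ and $\boldsymbol\omega_k$ is held fixed. In both cases we obtain a Markov kernel $\mathsf P$ on $\mathsf X_N$.

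**Assumption 2.1.**

- The function $f$ is measurable and $C^2$ in $\theta$, and $f,\nabla f,\nabla^2f$ are bounded.
- The potential $U$ is $C^2$, with $\int e^{-U}=1$ and $\kappa I\le\nabla^2U\le\kappa'I$ for some $\kappa>0$.
- We have $\sigma>0$ and $0<\eta\le\min\{1,2/(\sigma^2\kappa')\}$.
- Either $\tau=0$ or $\varsigma>0$.

This assumption is in force throughout. We write

$$m=\sigma^2\kappa/2,\qquad \Lambda=\min\{N,B/\eta\}.$$

### 2.3. Main Results

**Theorem 2.2 (Ergodicity).** *For all $N\in\mathbb N\cup\{\infty\}$, $B\in\mathbb N$ and $\mathcal L,\mathcal L'\in\mathcal P_1(\mathsf X_N)$,*

$$\mathcal W(\mathcal L\mathsf P^k,\mathcal L'\mathsf P^k)\le e^{C\Lambda}\exp\big(-e^{-C\Lambda}\eta k\big)\,\mathcal W(\mathcal L,\mathcal L').\tag{6}$$

*The kernel $\mathsf P$ has a unique invariant probability measure $\Pi$, and $\Pi\in\mathcal P_1(\mathsf X_N)$. The constant $C$ depends only on $\gamma,\tau,\varsigma,\sigma,\kappa$ and the bounds on $r,f,\nabla f,\nabla^2f$.*

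**Theorem 2.3 (Uniform-in-time propagation of chaos).** *Let $(\bar\nu_k)$ be the infinite-width chain started at $\bar\nu_0\in\mathcal P_2(\mathbb R^d)$. Let $(x_k)$ be the chain of width $N<\infty$ with $x_0\sim\bar\nu_0^{\otimes N}$. Then*

$$\sup_{k\ge0}\Big\{\mathcal W\big(\mathrm{Law}(x_k),\,\mathbb E[\bar\nu_k^{\otimes N}]\big)+\big|\mathbb EV(\nu^{x_k})-\mathbb EV(\bar\nu_k)\big|\Big\}\le\frac{e^{CB/\eta}}N .$$

*Here $C$ may also depend on $d$, $|\nabla U(0)|$ and the second moment of $\bar\nu_0$.*

**Theorem 2.4 (Optimality below the critical width).** *Suppose that $J$ has finitely many critical points, and let $\mathcal M$ be its set of global maximizers. Consider any sequence of finite $N$, $B$ and step sizes $\eta$ with*

$$N\to\infty,\qquad\eta\to0,\qquad N\eta/B\to0 .$$

*Then $\Pi\{x:W_1(\nu^x,\mathcal M)>\delta\}\to0$ for every $\delta>0$.*

**Theorem 2.5 (Sharpness).** *Let $\sigma>0$ and $\varepsilon\in(0,1/2)$. Consider the two-armed bandit with rewards $0$ and $1$, and $\gamma=\tau=\varsigma=0$. There are a feature map and a Gaussian prior on $\mathbb R$, satisfying Assumption 2.1 for all $\eta\le1$, for which $J$ has finitely many critical points and $\max J\ge1-\varepsilon$. Moreover, there are $c,C>0$ such that the following hold whenever $\Lambda\ge C$.*

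*(i) There are two initial states from which, respectively, $\mathbb EV(\nu^{x_k})\le\varepsilon$ and $\mathbb EV(\nu^{x_k})\ge1-\varepsilon$ for all $\eta k\le e^{c\Lambda}$. This also holds with exact gradients, read as $B=\infty$.*

*(ii) If $B<\infty$ and $CB/\eta\le N\le\infty$, then $\int V(\nu^x)\,\Pi(dx)\le\varepsilon$.*

Thus the worst-case relaxation time, measured in $t=\eta k$, is $\exp(\Theta(\min\{N,B/\eta\}))$. In the example, Theorem 2.4 gives an equilibrium reward of at least $1-\varepsilon-o(1)$ for narrow networks. Increasing the width alone lowers it to at most $\varepsilon$.

**Remark 2.6.** Sampling is essential for Theorems 2.2 and 2.3. With exact gradients and $N=\infty$, the two trajectories in (i) remain apart forever. At each finite width the exact-gradient chain is ergodic (Step 1 in Section A.3), so uniform-in-time propagation of chaos fails as well.

## 3. Conclusion

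Under Assumption 2.1, sampled mean-field policy gradient is ergodic and has a time-uniform infinite-width limit at every $\sigma>0$. The ratio $B/\eta$ limits how much width can slow the algorithm down. It is also the width beyond which the equilibrium may cease to optimize $J$.

These are not efficiency guarantees, since the relaxation times are exponential and Theorem 2.5 shows that they must be in general. We do not know whether the condition $\varsigma>0$ can be removed when $\tau>0$, or whether the finiteness assumption in Theorem 2.4 is needed. The proofs do not cover estimators in which the softmax normalization fails to cancel.

## A. Proofs

### A.1. The Law of a Record

Let $|\omega|=H_0+H_1+H_2+2$ be the number of actions in a record, and list its state-action pairs as $(s_l,a_l)_{l\le|\omega|}$. The *path* is the record without its returns. Put

$$Y(\omega)=C(|\omega|+|Z_1|+|Z_2|),\qquad \bar Y=\frac1B\sum_{l=1}^BY(\omega_l),$$

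with $C\ge1$ so large that $G(\omega,\cdot)$ is bounded by $Y(\omega)$ and is $Y(\omega)$-Lipschitz. Since $|\ln\pi_\nu|\le2\|f\|_\infty$, we have $Y\le C(|\omega|+|\xi_1|+|\xi_2|)$ under $p_\nu$. Thus $Y$ has exponential tails, uniformly in $\nu$.

**Lemma A.1.** *(i) With $\delta=\|h_\nu-h_{\nu'}\|_\infty$,*

$$\int Y\,|p_\nu-p_{\nu'}|\le C\delta,\qquad\int p_\nu\wedge p_{\nu'}\ge e^{-C\delta}.$$

*(ii) If $x\sim\nu^{\otimes N}$, then*

$$\mathbb E\,\mathrm{KL}(p_{\nu^x}|p_\nu)\le\frac CN,\qquad\int\bar Y\,\big|\mathbb E\,p_{\nu^x}^{\otimes B}-p_\nu^{\otimes B}\big|\le\frac{CB^2}N .$$

*Proof.* Let $g=h_{\nu'}-h_\nu$, and let $\pi_t,p_t$ correspond to $(1-t)\nu+t\nu'$. With respect to a measure that does not depend on the policy, $p_t$ has log-density

$$\ell_t=\sum_l\ln\pi_t(a_l|s_l)-\frac1{2\varsigma^2}\sum_{j=1}^2\big(Z_j-\bar Z_j(t)\big)^2 .$$

Here $\bar Z_j(t)$ is the noiseless return computed with $\pi_t$. When $\tau=0$, the law of the returns given the path does not depend on the policy, and the last sum is omitted.

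We have $\partial_t\ln\pi_t=g-\int g\,d\pi_t$ and $\partial_t^2\ln\pi_t=-\operatorname{Var}_{\pi_t}g$. Also $|Z_j-\bar Z_j(t)|\le CY$. By Cauchy–Schwarz,

$$\dot\ell_t^{\,2}+|\ddot\ell_t|\le CY^3\,\Xi,\qquad\Xi:=\sum_l\Big(g(s_l,a_l)^2+\int g(s_l,a)^2\mu(da)\Big).\tag{7}$$

(i) Since $\Xi\le2Y\delta^2$, we have $|\dot\ell_t|\le CY^2\delta$. Integrating $\dot p_t=\dot\ell_tp_t$ gives the first bound. By Jensen's inequality,

$$\int p_0\wedge p_1\ge\int e^{-CY^2\delta}p_0\ge e^{-C\delta}.$$

(ii) Take $\nu'=\nu^x$, and let $\mathbb E_t$ refer to the joint law $\nu^{\otimes N}(dx)\,p_t(d\omega)$. For each fixed $(s,a)$, Hoeffding's inequality gives $\mathbb Ee^{cNg(s,a)^2}\le2$. Given the path, the law of $x$ has density at most $e^{C|\omega|}$ with respect to $\nu^{\otimes N}$. Jensen's inequality therefore gives

$$\mathbb E_t[g(s,a)^2\mid\text{path}]\le C|\omega|/N .$$

Since $\mathbb E_t[Y^4\mid x,\text{path}]\le C|\omega|^4$, we obtain

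$$\sup_t\mathbb E_t[Y^4\,\Xi]\le C/N.\tag{8}$$

Now $\ell_1-\ell_0=\dot\ell_1-\int_0^1t\,\ddot\ell_t\,dt$ and $\mathbb E_1\dot\ell_1=0$. The entropy bound follows from (7) and (8).

For the last bound, expand $p_t^{\otimes B}$ to second order in $t$. Its first derivative at $0$ is linear in $g$, so it has mean zero over $x$. By (7), its second derivative is bounded by $CB\,p_t^{\otimes B}\sum_l(Y^3\Xi)(\omega_l)$. Multiply by $\bar Y$ and integrate, using (8) and the independence of the records given $x$. ∎

Since $V(\nu)=(1-\gamma)^{-1}\int Z_1\mathbf 1_{\{H_0=0\}}\,p_\nu$, the lemma implies

$$|V(\nu)-V(\nu')|\le C\|h_\nu-h_{\nu'}\|_\infty,\qquad\big|\mathbb E_{x\sim\nu^{\otimes N}}V(\nu^x)-V(\nu)\big|\le C/N.\tag{9}$$

In particular, $V$ is Lipschitz for the bounded-Lipschitz distance $d_{BL}$. As relative entropy has weakly compact sublevel sets, $J$ attains its maximum.

The map $\theta\mapsto\theta-\eta\frac{\sigma^2}2\nabla U(\theta)$ is $(1-\eta m)$-Lipschitz. Hence $|\Phi_{\boldsymbol\omega}(\theta)|\le(1-\eta m)|\theta|+\eta(\bar Y+C)$, and convexity of the square gives, at every width,

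$$\mathbb E\,\nu^{x_{k+1}}(|\cdot|^2)\le(1-\eta m)\,\mathbb E\,\nu^{x_k}(|\cdot|^2)+C\eta.\tag{10}$$

### A.2. Concave Distances

**Lemma A.2.** *Let $\psi\in C^1(\mathbb R_+)$ be concave, with $\psi(0)=0$, $\psi'(0)=1$ and $\psi'>0$. For $m_0>0$ and $0<c\le1\le M$, put*

$$\epsilon=c\,\psi'(2M/m_0)/M,\qquad\phi(u)=\psi(u)+\epsilon u .$$

*Suppose that $u\ge0$ and a random variable $\Delta\ge0$ satisfy*

$$\mathbb E\psi(\Delta)\le\psi((1-c\eta)u),\qquad\mathbb E\Delta\le(1-\eta m_0)u+\eta M(u\wedge1).$$

*Then $\mathbb E\phi(\Delta)\le(1-\eta\epsilon m_0/4)\,\phi(u)$.*

*Proof.* By concavity,

$$\mathbb E\phi(\Delta)-\phi(u)\le\eta\big[-cu\psi'(u)+\epsilon M(u\wedge1)-\epsilon m_0u\big].$$

For $u\le2M/m_0$, the first two terms have nonpositive sum. For larger $u$, we have $M\le m_0u/2$. In both cases the bracket is at most $-\epsilon m_0u/2$, and $\phi(u)\le2u$. ∎

**Lemma A.3.** *Let $M,n\ge1$. There are $\epsilon\ge e^{-Cn}$, with $C=C(m,M,\sigma)$, and an increasing concave $\phi$ with $\epsilon u\le\phi(u)\le2u$, such that the following holds. Let $v,v'$ be random points of a Euclidean space with*

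$$\mathbb E|v-v'|\le(1-\eta m)u+\eta M(u\wedge1)+z,\qquad u,z\ge0 .$$

*Given $(v,v')$, the reflection coupling of standard Gaussians $\zeta,\zeta'$ satisfies*

$$\mathbb E\,\phi\big(|v-v'+\sigma\sqrt{\eta/n}\,(\zeta-\zeta')|\big)\le(1-\eta\epsilon m/4)\,\phi(u)+2z .$$

*Proof.* Realize the two noises as Brownian motions started at $v$ and $v'$, mirrored until they meet. The final distance $\Delta$ is a one-dimensional Brownian motion of total variance $4\sigma^2\eta/n$, started at $w=|v-v'|$ and absorbed at $0$.

Let $\psi(u)=\int_0^ue^{-\beta t^2/2}dt$ with $\beta=(1+M)^2n/\sigma^2$. Since $\psi$ is odd, the reflection principle and a Gaussian convolution give

$$\mathbb E[\Delta\mid w]=w,\qquad\mathbb E[\psi(\Delta)\mid w]=\psi\Big(w\big/\sqrt{1+4(1+M)^2\eta}\Big).$$

Take $\epsilon,\phi$ from Lemma A.2 with $c=1/2$ and $m_0=m$. Then $\mathbb E[\phi(\Delta)\mid w]$ is an increasing, concave, $2$-Lipschitz function of $w$. By Jensen's inequality, it suffices to treat $z=0$ and the deterministic value $w=(1-\eta m)u+\eta M(u\wedge1)\le(1+\eta M)u$.

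By convexity in $\eta\in[0,1]$, we have $(1+\eta M)^2(1+\eta)^2\le1+4(1+M)^2\eta$. Therefore $\mathbb E\psi(\Delta)\le\psi(u/(1+\eta))\le\psi((1-\eta/2)u)$, and Lemma A.2 applies. ∎

### A.3. Proof of Theorem 2.2

Fix $x,x'$ and put $\delta=\|h_{\nu^x}-h_{\nu^{x'}}\|_\infty$, so that $\delta\le C(\mathsf d(x,x')\wedge1)$. Draw $B$ independent maximally coupled pairs of records $(\omega_l,\omega_l')$. Let $\mathcal E$ be the event that all pairs agree, and set

$$Y^{\ne}=\frac1B\sum_l\big(Y(\omega_l)+Y(\omega'_l)\big)\mathbf 1_{\{\omega_l\ne\omega'_l\}}.$$

Lemma A.1(i) gives

$$\mathbb P(\mathcal E)\ge e^{-CB\delta},\qquad\mathbb EY^{\ne}\le C\delta,\qquad\mathbb E\bar Y+\mathbb E[\bar Y\mid\mathcal E]\le C.\tag{11}$$

The last bound holds because the pairs are independent and each agrees with probability bounded below. With $u=|\theta-\theta'|$, we also have

$$|\Phi_{\boldsymbol\omega}(\theta)-\Phi_{\boldsymbol\omega'}(\theta')|\le(1-\eta m)u+2\eta\bar Y(u\wedge1)+\eta Y^{\ne}.\tag{12}$$

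*Step 1: a rate in terms of $N<\infty$.* Apply $\Phi$ coordinatewise and put $u=\|x-x'\|$. By (11), (12) and Minkowski's inequality,

$$\mathbb E\|\Phi_{\boldsymbol\omega}(x)-\Phi_{\boldsymbol\omega'}(x')\|\le(1-\eta m)u+C\eta(u\wedge1).$$

By Jensen's inequality, the same bound holds for the exact-gradient update. In the Euclidean space $(\mathsf X_N,\|\cdot\|)$, the injected noise is $\sigma\sqrt{\eta/N}$ times a standard Gaussian. Lemma A.3 with $n=N$ shows that the metric $\phi(\|x-x'\|)$ contracts in expectation by the factor $1-\eta e^{-CN}$. This metric lies between $e^{-CN}\mathsf d$ and $2\sqrt N\,\mathsf d$.

*Step 2: a rate in terms of $B/\eta$.* Take $\phi$ from Lemma A.3 with $n=1$ and with $M$ at least twice the last constant in (11). For finite $N$, let

$$D(x,x')=\frac1N\sum_i\phi(|\theta^i-\theta'^i|).$$

For $N=\infty$, let $D$ be the optimal transport cost for $\phi(|\theta-\theta'|)$, and pair the neurons by an optimal coupling. In both cases $D$ is a metric and $c\,\mathsf d\le D\le2\mathsf d$.

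Given the batches, couple the noises of each pair of neurons by reflection, independently across pairs. Write $D^+$ for the distance after the step. Apply Lemma A.3 to each pair, once conditionally on $\mathcal E$ and once unconditionally, and average over the pairs. For constants $c_0\in(0,1]$ and $C_0\ge1$, this gives

$$\mathbb E[D^+\mid\mathcal E]\le(1-c_0\eta)D,\qquad\mathbb ED^+\le(1-c_0\eta)D+C_0\eta(D\wedge1),\qquad\mathbb P(\mathcal E)\ge e^{-C_0BD}.$$

Put $\alpha=2C_0B/(c_0\eta)$. By Jensen's inequality on $\mathcal E$,

$$\mathbb Ee^{-\alpha D^+}\ge e^{-C_0BD}\,e^{-\alpha(1-c_0\eta)D}=e^{-\alpha(1-c_0\eta/2)D}.$$

Thus Lemma A.2 applies with $\psi(u)=(1-e^{-\alpha u})/\alpha$, $c=c_0/2$, $m_0=c_0$ and $M=C_0$. It yields $\epsilon\ge e^{-CB/\eta}$. The metric $\psi(D)+\epsilon D$ therefore contracts in expectation by the factor $1-\eta e^{-CB/\eta}$. It lies between $e^{-CB/\eta}\mathsf d$ and $4\mathsf d$.

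*Conclusion.* In either metric, $\mathsf P$ contracts Lipschitz constants by the stated factor. Iterating and using Kantorovich duality gives (6). Since $\mathbb EY\le C$, the kernel $\mathsf P$ preserves $\mathcal P_1(\mathsf X_N)$, so Banach's theorem gives an invariant $\Pi$ in that space. Finally, $\delta_x\mathsf P^k\to\Pi$ weakly for every $x$, which excludes any other invariant probability measure. ∎

### A.4. Proof of Theorem 2.3

Put $\mathcal L_k=\mathbb E[\bar\nu_k^{\otimes N}]$. We first show that

$$\mathcal W(\mathcal L_k\mathsf P,\mathcal L_{k+1})\le CB^2/N.\tag{13}$$

Condition on $\bar\nu_k=\nu$. Draw $x\sim\nu^{\otimes N}$ and then $\boldsymbol\omega\sim p_{\nu^x}^{\otimes B}$. We will replace $(x,\boldsymbol\omega)$ by a pair with law $\nu^{\otimes N}\otimes p_\nu^{\otimes B}$.

Let $\alpha_i$ be the conditional law of $\theta^i$ given $\boldsymbol\omega,\theta^1,\dots,\theta^{i-1}$. By the chain rule, $\sum_i\mathbb E\,\mathrm{KL}(\alpha_i|\nu)$ is the mutual information of $x$ and $\boldsymbol\omega$. Hence, by Lemma A.1(ii),

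$$\sum_i\mathbb E\,\mathrm{KL}(\alpha_i|\nu)\le B\,\mathbb E\,\mathrm{KL}(p_{\nu^x}|p_\nu)\le CB/N .$$

Successively for each $i$, draw $\theta'^i$ from a maximal coupling of $\alpha_i$ and $\nu$, given $\theta^i$ and using fresh randomness. Then $x'=(\theta'^i)_i$ has law $\nu^{\otimes N}$ and is independent of $\boldsymbol\omega$.

Put $w(\theta)=|\theta|+\bar Y$. By Cauchy–Schwarz and the inequality $\int(\sqrt{d\alpha_i}-\sqrt{d\nu})^2\le\mathrm{KL}(\alpha_i|\nu)$,

$$\mathbb E|\Phi_{\boldsymbol\omega}(\theta^i)-\Phi_{\boldsymbol\omega}(\theta'^i)|\le\mathbb E\int w\,d|\alpha_i-\nu|\le\Big(2\,\mathbb E\int w^2\,d(\alpha_i+\nu)\Big)^{1/2}\big(\mathbb E\,\mathrm{KL}(\alpha_i|\nu)\big)^{1/2}.$$

Since $\mathbb E\alpha_i=\nu$, averaging over $i$ and applying Cauchy–Schwarz again gives

$$\mathbb E\,\mathsf d\big(\Phi_{\boldsymbol\omega}(x),\Phi_{\boldsymbol\omega}(x')\big)\le C\big(1+\nu(|\cdot|^2)\big)^{1/2}\sqrt B/N .$$

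Next, couple $\boldsymbol\omega$ maximally with $\boldsymbol\omega'\sim p_\nu^{\otimes B}$, independently of $x'$. By Lemma A.1(ii),

$$\mathbb E\,\mathsf d\big(\Phi_{\boldsymbol\omega}(x'),\Phi_{\boldsymbol\omega'}(x')\big)\le CB^2/N .$$

Add the same Gaussian noise to $\Phi_{\boldsymbol\omega}(x)$ and $\Phi_{\boldsymbol\omega'}(x')$, and average over $\nu$. The resulting laws are $\mathcal L_k\mathsf P$ and $\mathcal L_{k+1}$. Together with (10), this proves (13).

Telescoping and applying (6),

$$\mathcal W(\mathcal L_0\mathsf P^k,\mathcal L_k)\le\frac{CB^2}N\,e^{C\Lambda}\sum_{j\ge0}\exp(-e^{-C\Lambda}\eta j)\le\frac{e^{CB/\eta}}N .$$

The estimate for the values follows from (9). ∎

### A.5. Proof of Theorem 2.4

Estimates in this section hold far enough along the sequence. We call a probability *negligible* if it is eventually below $e^{-KN}$ for every $K$.

Let $X_t$ solve the $N$-particle version of (3), in which $\nu_t$ is replaced by $\nu^{X_t}$. Its drift is Lipschitz for $\|\cdot\|$, uniformly in $N$. It is reversible with respect to the probability measure

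$$\mathcal G(dx)\propto\exp\Big(\frac{2N}{\sigma^2}V(\nu^x)-\sum_iU(\theta^i)\Big)dx .$$

Let $\bar{\mathsf P}=\mathsf P^{\lceil1/\eta\rceil}$, and call the chain with this kernel the *skeleton*. Let $\mathsf Q$ be the kernel of $X$ over the matching time $\eta\lceil1/\eta\rceil\in[1,2]$. Denote the critical points by $\nu^1,\dots,\nu^n$, and put

$$O_j^\delta=\{x:W_2(\nu^x,\nu^j)<\delta\},\qquad O^\delta=\bigcup_jO_j^\delta,\qquad w_j=\frac2{\sigma^2}\big(J(\nu^j)-\max J\big).$$

**Step 1.** *Fix $R,T,\delta$. Uniformly over starting points with $\|x\|\le R$, there is a coupling under which $\max_{\eta k\le T}\|x_k-X_{\eta k}\|>\delta$ has negligible probability.*

Drive both processes by the same Brownian motion $W$. By Gronwall's lemma, the maximum is at most a constant times

$$\max_{\eta k\le T}\|M_k\|+\eta\Big(1+R+\sup_{t\le T}\|W_t\|\Big)+\int_0^T\|W_t-W_{\eta\lfloor t/\eta\rfloor}\|\,dt .$$

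Here $M$ is the martingale of sampling errors. It has at most $TB/\eta$ increments, one per record, each of norm at most $\eta(Y+C)/B$.

Bernstein's inequality in Hilbert space (Pinelis, 1994, Theorem 3.3) states the following. If the conditional $p$-th moments of the increments sum to at most $p!\,v\beta^{p-2}/2$ for all $p\ge2$, then $\mathbb P(\max\|M_k\|\ge u)\le2e^{-u^2/(2v+2\beta u)}$. Here $v$ and $\beta$ are $O(\eta/B)$. For fixed $u$, the bound is $2e^{-cB/\eta}$, which is negligible.

The remaining terms have mean $O(\sqrt\eta)$ and are $O(\sqrt{\eta/N})$-Lipschitz in $W$ for the Cameron–Martin norm. By Gaussian concentration, they exceed any fixed level with probability at most $e^{-cN/\eta}$. This is also negligible.

**Step 2.** *We have $\Pi(\|x\|>R)\le2e^{(C-R/2)N}$.*

Start at $0$, and let $z_k$ follow (5) with the same noise and with $G=0$. Then

$$\|x_k-z_k\|\le\sum_{j<k}\eta(1-\eta m)^{k-1-j}\,\bar Y_j .$$

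For small $t\ge0$ we have $\ln\mathbb Ee^{tY}\le Ct$, uniformly in the policy. Since $N\eta/B\to0$, successive conditioning gives $\mathbb Ee^{N\|x_k-z_k\|}\le e^{CN}$.

The variable $\|z_k\|$ has bounded mean, as in (10), and is a $C/\sqrt N$-Lipschitz function of the Gaussian variables. So $\mathbb Ee^{N\|z_k\|}\le e^{CN}$. Apply Markov's inequality and let $k\to\infty$.

**Step 3.** *For all $\delta,K$ there is an integer $T$ such that the stationary skeleton avoids $O^\delta$ at times $1,\dots,T$ with probability at most $e^{-KN}$.*

Let $\|x\|\le R$, and let $\theta_t$ solve (3) with $\nu_0=\nu^x$. Take an independent $\theta_0'\sim e^{-U}$. The process $\theta_t+(1-t)(\theta_0'-\theta_0)$ starts from $e^{-U}$ and has law $\nu_1$ at time $1$. Its drift differs from $-\frac{\sigma^2}2\nabla U$ by at most $C(1+|\theta_0'-\theta_0|)$. Girsanov's theorem therefore gives $\mathrm{KL}(\nu_1|e^{-U})\le C(1+R^2)$.

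Since $J$ is bounded above, (4) shows that for every $\iota>0$ there is $t\le T_0(R,\iota)$ with $I(\nu_t|\Gamma(\nu_t))\le\iota$.

The measures $\Gamma(\nu)$ have densities with respect to $e^{-U}$ that are uniformly bounded above and below. By the Bakry–Émery, Holley–Stroock and Otto–Villani theorems (Bakry et al., 2014), they satisfy $W_2^2(\cdot,\Gamma(\nu))\le CI(\cdot|\Gamma(\nu))$. Moreover, $\Gamma$ is continuous with relatively compact range in $\mathcal P_2$. Hence $\nu_t$ is as close to a critical point as we wish when $\iota$ is small. Critical points are stationary, and the flow is Lipschitz in its initial condition on bounded time intervals. So for small $\iota$, we have $W_2(\nu_s,\nu^j)<\delta/4$ for some $j$ and some positive skeleton time $s\le T_0+2$.

Next we claim that, uniformly over $\|x\|\le R$ and bounded $s$,

$$\mathbb EW_2(\nu^{X_s},\nu_s)\to0.\tag{14}$$

By synchronous coupling and Gronwall's lemma, it suffices to prove this for independent particles started at the $\theta^i$ and driven by $b(\nu_t,\cdot)$. Their average law is $\nu_s$. Those with $|\theta^i|>R'$ form a fraction at most $(R/R')^2$ and have bounded variances, so they contribute $O((R/R')^2)$ to $\mathbb EW_2^2$. The others have bounded fourth moments, so the law of large numbers in $W_2$ applies to them. Letting $R'\to\infty$ proves (14).

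The distance in (14) is $C/\sqrt N$-Lipschitz in $W$. By Gaussian concentration and Step 1, the skeleton started from $\|x\|\le R$ visits $O^\delta$ within $\lceil T_0\rceil+2$ steps, except with probability $e^{-cN}$. Over $l$ such blocks, the stationary probability of avoiding $O^\delta$ is at most $e^{-clN}+l\,\Pi(\|x\|>R)$. Choose $R$ by Step 2, and then $l$.

**Step 4: estimates for the diffusion.** For a diffusion with constant nondegenerate noise and Lipschitz gradient drift, the dimension-free Harnack inequality (Wang, 1997) states that

$$(\mathsf QF(x))^p\le\mathsf Q(F^p)(x')\,\exp\Big(\frac{Cp}{p-1}N\|x-x'\|^2\Big),\qquad F\ge0,\quad p>1 .$$

For permutation-invariant $F$, we may replace $\|x-x'\|$ by $W_2(\nu^x,\nu^{x'})$. This has two consequences.

First, by (14) there is $x'\in O_j^\delta$ with $\mathsf Q(x',O_j^{\delta/2})\ge1/2$. Taking $p=2$ and using Step 1 gives

$$\bar{\mathsf P}(x,O_j^\delta)\ge e^{-C_1N}\qquad\text{for all }x\in O^\delta\text{ and all }j.\tag{15}$$

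The constant $C_1$ does not depend on $\delta\le1$. Enlarge it so that $C_1>\max_j|w_j|+3$, and fix $K=4C_1$.

Second, let $\epsilon\in(0,1)$. If $\delta$ is small, then for every permutation-invariant set $E$ and every integer $t\ge1$,

$$\mathsf Q^t(x,E)\le e^{\epsilon N}\mathsf Q^t(x',E)+e^{-KN}\qquad\text{whenever }W_2(\nu^x,\nu^{x'})\le3\delta.\tag{16}$$

Indeed, if the left side exceeds $e^{-KN}$, take $F=\mathsf Q^{t-1}\mathbf 1_E$ and $p=1+\epsilon/(2K)$.

By the theorems of Sanov and Varadhan, $\nu^x$ under $\mathcal G$ satisfies a large deviation principle in the weak topology, with good rate function $\frac2{\sigma^2}(\max J-J)$. For small $\delta$, it follows that

$$e^{(w_j-\epsilon)N}\le\mathcal G(O_j^{\delta/2})\le\mathcal G(O_j^{2\delta})\le e^{(w_j+\epsilon)N}.\tag{17}$$

The upper bound uses that closed $W_2$-balls are weakly closed. The lower bound follows by changing measure to $(\nu^j)^{\otimes N}$, under which $\nu^x\to\nu^j$ in $W_2$.

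**Step 5: balance of fluxes.** Fix $\delta$ so small that (16) and (17) hold and the sets $O_j^\delta$ are disjoint. Take $T$ from Step 3.

Let $x\in O_j^\delta$, $y\in O_i^\delta$ and $1\le t\le T$. By Step 1 and (16),

$$\bar{\mathsf P}^t(x,O_i^\delta)\le\frac{e^{\epsilon N}}{\mathcal G(O_j^{\delta/2})}\int_{O_j^{\delta/2}}\mathsf Q^t(\cdot,O_i^{2\delta})\,d\mathcal G+2e^{-KN}.$$

By reversibility, and then (16) and Step 1 again, the integral equals

$$\int_{O_i^{2\delta}}\mathsf Q^t(\cdot,O_j^{\delta/2})\,d\mathcal G\le\mathcal G(O_i^{2\delta})\big(e^{\epsilon N}\bar{\mathsf P}^t(y,O_j^\delta)+2e^{-KN}\big).$$

Let $\Pi_t(i,j)$ be the probability that the stationary skeleton is in $O_i^\delta$ at time $0$ and in $O_j^\delta$ at time $t$. Step 3 gives $\Pi(O^\delta)\ge1/(2T)$. Applying (15) twice gives $\Pi_1(i,j)\ge e^{-2C_1N}/(2T)$ for all $i,j$.

Put $g_j=N^{-1}\ln\Pi(O_j^\delta)-w_j$. Averaging the two displays over $x$ and $y$, and using (17), we get

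$$\Pi_t(j,i)\le e^{(g_j-g_i+4\epsilon)N}\,\Pi_t(i,j)+e^{-3C_1N}.\tag{18}$$

Suppose that the indices split into nonempty sets $\mathcal I,\mathcal I'$ with $g_i\ge g_j+5\epsilon$ for all $i\in\mathcal I$ and $j\in\mathcal I'$. Let $\mathsf F$ be the stationary probability that the skeleton is now in a ball indexed by $\mathcal I$ and that its next visit to $O^\delta$ is to a ball indexed by $\mathcal I'$. Crossings in the two directions alternate, so by stationarity $\mathsf F$ is unchanged when $\mathcal I$ and $\mathcal I'$ are exchanged. Also $\Pi_t(i,j)\le t\mathsf F$ for $i\in\mathcal I$ and $j\in\mathcal I'$.

By Step 3 and (18),

$$\mathsf F\le\sum_{t\le T}\sum_{i\in\mathcal I,\,j\in\mathcal I'}\Pi_t(j,i)+e^{-KN}\le n^2T^2e^{-\epsilon N}\mathsf F+(n^2T+1)e^{-3C_1N}.$$

For large $N$ this contradicts $\mathsf F\ge e^{-2C_1N}/(2T)$. Thus $\max_jg_j-\min_jg_j\le5n\epsilon$. Since $g_j\le0$ at a maximizer, we conclude that

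$$\Pi(O_i^\delta)\le e^{(w_i+5n\epsilon)N}\qquad\text{for every }i.\tag{19}$$

**Step 6: conclusion.** For $u>0$, let $E_u=\{x:d_{BL}(\nu^x,\mathcal M)\ge u\}$. The large deviation principle gives $\mathcal G(E_u)\le e^{-c_uN}$ with $c_u>0$. Choose $\epsilon<c_u/2$ so small that $w_i+5n\epsilon<0$ whenever $w_i<0$.

By Step 3 and (19), with probability tending to one, the stationary skeleton visits some $O_j^\delta$ with $w_j=0$ at a time in $\{1,\dots,T\}$. Let $x$ lie in such a ball and let $1\le t\le T$. Average (16) over $x'\in O_j^\delta$ under $\mathcal G$, and use (17) and Step 1. This gives

$$\bar{\mathsf P}^t(x,E_{2u})\le e^{2\epsilon N}\mathcal G(E_u)+2e^{-KN}\to0 .$$

Looking at time $T+1$, we obtain $\Pi(E_{2u})\to0$. By Step 2, second moments are bounded with probability tending to one, so $d_{BL}$ may be replaced by $W_1$. ∎

### A.6. Proof of Theorem 2.5

Take $A=\{0,1\}$, $\mu$ uniform and $r(a)=a$. We first choose $L$ large and then $R$ large. Put

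$$m=L^{-5/2},\qquad U(\theta)=m\theta^2/\sigma^2+\text{const},\qquad f(\theta,a)=a\,(\chi(\theta)-L).$$

Here $\chi\in C_b^2(\mathbb R)$ satisfies $0\le\chi'\le1$, and $\chi(\theta)=\theta$ for $|\theta|\le R+1/(2m)$. With $\operatorname{sig}$ the logistic function, $V(\nu)=\operatorname{sig}(\nu(\chi)-L)$. Let

$$q(t)=2\operatorname{sig}(t)\operatorname{sig}(-t)\le\min\{1/2,\,2e^{-|t|}\}.$$

A critical point is determined by $\nu(\chi)$, which must be a fixed point of a bounded real-analytic function on $\mathbb R$. Hence there are finitely many. The prior translated by $2L$ has $\nu(\chi)\ge2L-1$ for large $R$, and its entropy penalty is $2mL^2$. Therefore

$$\max J\ge\operatorname{sig}(L-1)-2L^{-1/2}\ge1-\varepsilon .$$

A record contributes to the update only if its two actions differ. So (5) becomes

$$\theta^i_{k+1}=(1-\eta m)\theta^i_k+\eta c_k\chi'(\theta_k^i)+\sigma\sqrt\eta\,\zeta^i_{k+1},$$

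where, given the past $\mathcal F_k$,

$$2Bc_k\sim\mathrm{Bin}(B,q_k),\qquad q_k=q(\nu^{x_k}(\chi)-L).$$

**Step 1: reduction to one dimension.** Start all neurons at $y_0\in\{0,2L\}$, and define

$$y_{k+1}=(1-\eta m)y_k+\eta c_k,\qquad z^i_{k+1}=(1-\eta m)z_k^i+\sigma\sqrt\eta\,\zeta^i_{k+1},\qquad z_0^i=0 .$$

By induction, $0\le\theta_k^i-z_k^i\le y_k\le1/(2m)$. So $\theta^i_k$ lies in the linear range of $\chi$ unless $|z_k^i|>R$. It follows that

$$|\chi(\theta_k^i)-y_k-z_k^i|\le e_k^i:=(|z_k^i|-R)_++\frac\eta2\sum_{j<k}(1-\eta m)^{k-1-j}\mathbf 1_{\{|z_j^i|>R\}} .$$

Consider any block of $\lceil1/\eta\rceil$ consecutive steps. Let $z^i_*$ and $e^i_*$ be the maxima of $|z_k^i|$ and $e_k^i$ over the block. By Doob's inequality, $z_*^i$ is sub-Gaussian, uniformly in the block and in $\eta$. We always have $e_*^i\le z_*^i+1/(2m)$. On $\{z_*^i\le R\}$, the variable $e^i_*$ is at most the sum term at the first index of the block, whose mean tends to zero uniformly as $R\to\infty$.

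By uniform integrability, we may therefore fix $R$ so that $\mathbb Ee^{2e_*^i}\le e$. The $e_*^i$ are independent, so their average exceeds $1$ with probability at most $e^{-N}$. Also, the process $N^{-1}\sum_iz_k^i$ has the law of $z_k^1/\sqrt N$.

Call step $k$ *good* if $|\nu^{x_k}(\chi)-y_k|\le2$. We have shown that, for $T\ge1$,

$$\mathbb P(\text{a given window of }T/\eta\text{ steps contains a bad step})\le CTe^{-c_1N}.\tag{20}$$

When $N=\infty$, averages over neurons become expectations over $z$, and every step is good.

**Step 2: two barriers.** Suppose that $\alpha>0$ and $y_-<y_+$, and that at good steps with $y_k<y_+$,

$$\ln\mathbb E[e^{\alpha(y_{k+1}-y_k)}\mid\mathcal F_k]\le\alpha\eta\,(y_--y_k)_+ .\tag{21}$$

At those steps, convexity gives $\mathbb E[e^{\alpha y_{k+1}}\mid\mathcal F_k]\le e^{\alpha y_k}+\eta e^{\alpha y_-}$. Start at any stopping time with $y\le y_-$. By optional stopping, the probability of reaching $y_+$ within $T/\eta$ steps, all of them good, is at most $(1+T)e^{-\alpha(y_+-y_-)}$.

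*The low state.* Take $y_-=L/4$, $y_+=L/2$ and $\alpha=LB/(2\eta)$. At the relevant steps $q_k\le2e^{2-L/2}$. For large $L$, the left side of (21) is therefore at most

$$-\alpha\eta my_k+Bq_ke^{L/4}\le\alpha\eta m\,(L/4-y_k).$$

So (21) holds, and the escape probability is at most

$$(1+T)\exp\big(-L^2B/(8\eta)\big).\tag{22}$$

At good steps with $y_k<L/2$, the value is at most $\operatorname{sig}(2-L/2)\le\varepsilon/2$.

*The high state.* Fix $w\ge0$ with $\operatorname{sig}(w)\ge1-\varepsilon/2$. Put $\bar y=L+w+2$ and $\bar q=q(w+5)$. Take $L$ so large that $\bar y+1\le2L$ and $m(\bar y+1)\le\bar q/4$. With $\alpha=8\bar qB/\eta$, Hoeffding's lemma gives

$$\ln\mathbb E[e^{-\alpha(y_{k+1}-y_k)}\mid\mathcal F_k]\le\alpha\eta\,(my_k-q_k/2+\bar q/4).$$

At good steps with $\bar y<y_k\le\bar y+1$, we have $q_k\ge\bar q$, so this is nonpositive. For $y_k>\bar y+1$, it is at most $\alpha\eta(y_k-\bar y-1/2)$. Thus (21) holds for $-y$, with levels $-\bar y-1/2$ and $-\bar y$. Starting from $2L$, the probability of reaching $\bar y$ within $T/\eta$ good steps is at most

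$$(1+T)\exp(-4\bar qB/\eta).\tag{23}$$

At good steps with $y_k>\bar y$, the value is at least $1-\varepsilon/2$.

Part (i) follows from (20), (22) and (23), with $T=e^{c\Lambda}$ and $c$ small. For exact gradients, $c_k=q_k/2$. By Jensen's inequality, the same exponential bounds then hold for every $B$, and we let $B\to\infty$.

**Step 3: falling is more likely than climbing.** From any position,

$$k_1=\Big\lceil\frac1{\eta m}\ln\frac2{mL}\Big\rceil$$

consecutive steps with $c_k=0$ bring $y$ to at most $L/4$. Call a block of $k_1$ steps *successful* if it contains a bad step or reaches $y\le L/4$.

At a good step,

$$\mathbb P(c_k=0\mid\mathcal F_k)=(1-q_k)^B\ge\exp\big(-4Be^{2-|y_k-L|}\big).$$

As long as $c_k=0$ and $y_k>L/4$, the sequence $y_k$ is determined by its starting value and decreases by at least $\eta mL/4$ per step. Along it, $\sum_ke^{-|y_k-L|}\le16/(\eta mL)$. Whatever the past, a block is therefore successful with probability at least

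$$p_*=\exp\big(-500L^{3/2}B/\eta\big).$$

Set $T=\exp(L^2B/(16\eta))$, and take $L$ so large that $p_*\ge T^{-1/2}$. For $k\ge T/\eta$, consider the last $\lfloor T/\eta\rfloor$ steps up to $k$. For large $B/\eta$, they contain at least $c_2T$ disjoint blocks, where $c_2>0$ depends only on $L$.

If all these steps are good, some block is successful, and $y$ does not subsequently reach $L/2$, then $V(\nu^{x_k})\le\varepsilon/2$. By (20) and (22),

$$\mathbb EV(\nu^{x_k})\le\frac\varepsilon2+CTe^{-c_1N}+e^{-c_2\sqrt T}+\frac{1+T}{T^2}.$$

The right side is at most $\varepsilon$ once $B/\eta$ and $N\eta/B$ are large enough. Letting $k\to\infty$ and applying Theorem 2.2 proves (ii). ∎
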